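# How many paths can be added to a sample from an unknown SDE? Lower bounds and a splicing method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the limits of generating additional paths of an unknown stochastic differential equation (SDE), a problem addressed with diffusion models by Gao, Zha and Zhou. The data are $H$ independent paths observed at $N$ times. The equation is $d$-dimensional and uniformly elliptic, with bounded coefficients that are Lipschitz in the state and measurable in time. We ask when the data can be turned into a larger dataset that is close in total variation to a genuine one.

For a fixed time step and states on the torus, we obtain the answer up to constants. Methods that append synthetic paths to the real ones work up to $N\asymp H^{2/(d+2)}\log H$ and no further. A new method, which splices synthetic transitions into the real paths, works up to $N\asymp H^{(d+4)/(d+2)}$. It adds on the order of $H^{(d+4)/(2d+4)}/\sqrt N$ paths, and no method can add more. The lower bounds also hold in $\mathbb R^d$, for equations satisfying the assumptions of Gao, Zha and Zhou. Finally, on a fixed time interval, not even one path can be added once $N\ge H^{4/d+\eta}$, for any fixed $\eta>0$ and large $H$.

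## 1 Introduction

When an SDE is known only through a finite set of sample paths, one can train a generative model on those paths and use it to enlarge the dataset. Gao, Zha and Zhou (2025), henceforth GZZ, do this with one conditional diffusion model per observation slot. Their Theorem 1 bounds the Kullback–Leibler (KL) divergence between the target and generated path laws in terms of an assumed score matching error. They then pool the synthetic paths with the real ones to train investment policies.

This leaves open how small the error can be made with $H$ training paths, and how many paths can be added before the pool can be told apart from real data. It also leaves open whether generating and pooling is the best way to add them. We study these questions for uniformly elliptic equations with bounded coefficients that are Lipschitz in the state. Our contributions are as follows.

- First, for a fixed time step, we prove lower bounds that hold for every architecture and training method. The worst-case KL error is at least of order $NH^{-2/(d+2)}$. At most $O(H^{(d+4)/(2d+4)}/\sqrt N)$ paths can be added. A method that keeps the real paths intact can add none once $N$ exceeds a constant multiple of $H^{2/(d+2)}\log H$.

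- Second, we introduce a splicing method for Markov chains whose transition densities are bounded above and below. Given any fixed Markov generator with transition densities, it turns $H$ real paths into $H+m$, for $m$ up to a constant fraction of $H$. The KL error of the *whole dataset* is $O(m^2/H)$ times that of *one* generated path, uniformly in $N$.

- Third, we show that all three lower bounds are attained on the torus. For $d=1$, learning the path law is possible up to $N\asymp H^{2/3}$, appending up to $N\asymp H^{2/3}\log H$, and splicing up to $N\asymp H^{5/3}$. In this setting, no improvement of the generator can close the gap between appending and splicing.

- Finally, we find a different obstruction when the horizon is fixed and the grid is refined. It rules out adding a path once $N\ge H^{4/d+\eta}$. For $d\ge3$ this comes before the fixed-step threshold.

Our formulation is that of *sample amplification*, introduced by Axelrod et al. (2020). For Gaussian means, their Proposition 1 and Theorem 2 already separate procedures that retain the input from those that modify it. The closest work is Axelrod et al. (2024). They shuffle synthetic samples among real ones, shuffle each coordinate separately in product models, and prove matching lower bounds. They also obtain the size $H^{5/6}$ for Lipschitz densities on an interval that are bounded below, which agrees with our formula at $d=N=1$. Recent work on amplification concerns discrete distributions and algebraic classes (Feldman et al., 2026; Bansal et al., 2026).

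Neither kind of shuffling gives our upper bound. Shuffling whole paths is subject to our lower bound for appending. Shuffling transitions separately in each slot does not produce paths, because in a continuous state space their endpoints no longer match.

For learning, our work is related to the estimation of transition operators and densities (Löffler and Picard, 2021; Nickl, 2024; Comte and Marie, 2024). Löffler and Picard showed that the effective dimension can be $d$ rather than $2d$. We need a version of this fact for time-dependent Lipschitz coefficients without logarithmic loss, and we prove it as an auxiliary step. We also use the mixture estimator of Yang and Barron (1999) and the affinity method of Haussler and Opper (1997). Our hard equations adapt the martingale construction of Bass (1983).

Section 2 formulates the problem and describes splicing. Section 3 states the error bounds, and Section 4 concludes. The proofs are in the appendices.

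## 2 Problem Formulation and Methodology

**Notation.** We write $\mathrm{KL}$, $\chi^2$ and $\mathrm{TV}$ for the usual divergences, and use
$$\int(\sqrt p-\sqrt q)^2\le \mathrm{KL}(p\|q)\le\chi^2(p\|q).$$
A law and its density share a symbol. We put $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $[k]=\{1,\dots,k\}$ and
$$\rho=H^{-2/(d+2)}.$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and on the parameters $L,\Delta$ below.

### 2.1 Problem Formulation

Consider
$$dX(t)=\mu(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=0, \tag{1}$$
with a $d$-dimensional Brownian motion $W$. A *path* is the vector of states $X_n=X(n\Delta)$, $1\le n\le N$. Its law is $P$.

**Assumption 1.** For a fixed $L\ge2$, the coefficients are measurable and $L$-Lipschitz in $x$, with $|\mu|\le L$ and $L^{-1}I\preceq\sigma\sigma^\top\preceq LI$.

This implies Assumption 1 of GZZ. We consider two models.

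- The *Euclidean model* consists of the equations that satisfy Assumption 1 above and Assumption 2 of GZZ. The latter requires each increment to have a $C^2$ conditional density with a Lipschitz score, whose Lipschitz constant has finite mean. No uniform bound on that mean is imposed.
- The *torus model* consists of the equations that satisfy Assumption 1 with $\mathbb Z^d$-periodic coefficients. States are recorded modulo $\mathbb Z^d$.

In either model, the learning risk is
$$\mathcal R=\inf_{\hat P}\sup_P\mathbb E\,\mathrm{KL}(P\|\hat P),$$
where $\hat P$ is any path law computed from $H$ independent paths.

An *amplifier* is a randomized map from $H$ paths to $H+m$ paths. Let $Q_P$ be the law of its output when the input has law $P^{\otimes H}$, and set
$$\mathcal E(m)=\inf_{\text{amplifiers}}\ \sup_P\ \mathrm{TV}\big(Q_P,P^{\otimes(H+m)}\big).$$
A small error means that every downstream procedure behaves almost as it would on $H+m$ real paths. Since paths can be discarded, $\mathcal E(m)$ is nondecreasing in $m$.

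An amplifier *appends* if its output contains all the input paths unchanged, in any order. The added paths may depend on the data arbitrarily. The pooling used by GZZ is of this type. We write $\mathcal E_{\rm app}(m)$ for the infimum over such amplifiers.

### 2.2 Generation of Paths by Splicing

Suppose a generator supplies transition densities $\hat p_n(x,y)$. Divide the real paths into $m$ groups of nearly equal size, and apply Algorithm 1 independently to each group.

> **Algorithm 1. Splicing $k-1$ paths into $k$ paths**
>
> **Require:** $k-1$ input paths, densities $\hat p_n$, and a block size $r\le k$.
>
> Start $Y^1,\dots,Y^k$ at the initial state. Choose $V_0$ uniformly in $[k]$, and attach the input paths to the other labels. For $n=0,\dots,N-1$:
>
> 1. For $l\ne V_n$, let $U_l$ be the next state of the input path attached to $l$. Draw $U_{V_n}$ from $\hat p_n(Y_n^{V_n},\cdot)$.
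> 2. Choose $A$ uniformly among the $r$-subsets of $[k]$ containing $V_n$.
> 3. Draw a permutation $\tau$ of $A$ with probability proportional to $\prod_{a\in A}\hat p_n(Y_n^a,U_{\tau(a)})$. Put $\tau(l)=l$ outside $A$.
> 4. Set $Y_{n+1}^l=U_{\tau(l)}$ and $V_{n+1}=\tau^{-1}(V_n)$. Attach each input path to the label that received its state.
>
> **Return** $Y^1,\dots,Y^k$.

Step 3 is a Gibbs update of a matching, similar to those used in infinite swapping (Dupuis et al., 2012). Its purpose here is to keep moving the synthetic label $V_n$, so that the generator's errors do not collect on one path.

## 3 Error Analysis

### 3.1 Lower Bounds

**Theorem 1.** *Fix $d,L,\Delta$. In both models, for all sufficiently large $H$, all $N\ge1$ and all $1\le m\le H$:*

*(a) $\mathcal R\ge cN\rho$;*

*(b) $\mathcal E(m)\ge1-\dfrac{CH}{m^2N\rho}$;*

*(c) $\mathcal E_{\rm app}(m)\ge1-2/H$ whenever $N\rho\ge C\log H$.*

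The proof is in Appendix A. By part (a), no training method or sampler can bring the error in Theorem 1 of GZZ below order $N\rho$ in the worst case. The range $m>H$ is covered by part (b) and monotonicity.

### 3.2 Error Bound for Splicing

The next result is not specific to SDEs.

**Theorem 2.** *Let $P$ and $\hat P$ be fixed laws of $N$-step Markov chains on a standard Borel probability space $(E,\nu)$, started at the same point. Suppose they have transition densities $p_n$ and $\hat p_n$, with $B^{-1}\le p_n\le B$. There is a constant $C_B$, depending only on $B$, with the following property. For $1\le m\le H/C_B$, an amplifier that uses only $B$ and $(\hat p_n)$ achieves*
$$\mathrm{KL}\big(Q_P\,\|\,P^{\otimes(H+m)}\big)\le C_B\,\frac{m^2}{H}\,\mathrm{KL}(P\|\hat P).$$

The amplifier is Algorithm 1, run with a clipped version of $\hat p_n$ and a block size depending only on $B$. The generator's error need not be small. The proof, in Appendix B, shows that an observer who knows $P$ and sees the output so far never assigns probability more than $C_B/k$ to any value of $V_n$.

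### 3.3 Matching Upper Bounds

**Theorem 3.** *Fix $d,L,\Delta$. In the torus model, for all sufficiently large $H$ and all $N,m\ge1$:*

*(a) $\mathcal R\le CN\rho$;*

*(b) $\mathcal E(m)\le Cm\sqrt{N\rho/H}$;*

*(c) $\mathcal E_{\rm app}(1)\le 1/10$ whenever $N\rho\le c\log H$.*

The proof is in Appendix C. Together, Theorems 1 and 3 place the largest $m$ with $\mathcal E(m)\le1/10$ between $\lfloor c\,m_0\rfloor$ and $C m_0$, where
$$m_0=H^{(d+4)/(2d+4)}/\sqrt N.$$
They also give the following thresholds in the torus model.

| Task | Order of the largest feasible $N$ |
|---|---|
| Learn the path law with KL risk at most $1/10$ | $H^{2/(d+2)}$ |
| Add a path by appending, with TV error at most $1/10$ | $H^{2/(d+2)}\log H$ |
| Add a path by any method, with TV error at most $1/10$ | $H^{(d+4)/(d+2)}$ |

### 3.4 A Lower Bound for Fine Grids

The constants above depend on $\Delta$. We now let $\Delta$ tend to zero.

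**Theorem 4.** *Fix $d$, $L$, $T>0$ and $\eta>0$, and let $\Delta=T/N$. In both models, if $H\to\infty$ and $N\ge H^{4/d+\eta}$, then $\mathcal E(1)\to1$.*

For $d\ge3$ we have $4/d<(d+4)/(d+2)$, so Theorem 3(b) cannot hold uniformly in $\Delta$. The proof, in Appendix D, examines a short time window in which the paths form isolated clusters of bounded size. Some cluster must contain more output paths than input paths. A fine grid reveals that this cluster carries too little information about the local volatility.

## 4 Conclusions

At a fixed time step on the torus, we have determined up to constants how many paths can be added to a sample from a uniformly elliptic SDE with Lipschitz coefficients. Splicing extends the feasible horizon by a factor of order $H/\log H$ over every method that appends.

Several questions remain. Our upper bounds do not cover $\mathbb R^d$, where transition densities are not bounded below. We do not know whether the exponent $4/d$ in Theorem 4 is sharp for $d\ge3$. The block size in our proof is a very large constant, and we make no claim of practical efficiency. Finally, our lower bounds concern tests that know the true equation. They are compatible with the gains that GZZ report for a particular learning algorithm.

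## Appendix A. Proof of Theorem 1

We first treat periodic equations, observed either in $\mathbb R^d$ or in $\mathbb T^d$. Section A.4 passes to the Euclidean model.

### A.1 The hard equations

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$, a small $\kappa>0$, and $h$ with $1/h\in\mathbb N$. Put $\delta=\kappa h$. Partition $\mathbb R^d$ into cubes of side $h$. Identifying cubes modulo $\mathbb Z^d$ gives $J=h^{-d}$ *cells*. Let $j(y)$ be the cell of $y$, and let $\tilde y\in[0,1)^d$ be its rescaled position in its cube. For $\omega\in\{\pm1\}^J$, define
$$\Psi_\omega(y)=y+\kappa h^2\omega_{j(y)}\psi(\tilde y)e_1.$$
For small $\kappa$, this is a smooth diffeomorphism preserving each cube. Write its inverse as $\mathrm{id}+\varphi_\omega$. Rescaling a cube to unit size gives
$$\|\nabla^k\varphi_\omega\|_\infty\le C_k\kappa h^{2-k},\qquad k\ge0. \tag{2}$$

Let $\mathcal L=\frac12\sum_i\partial_i^2$, and let $(F_s)_{0\le s\le\Delta}$ be a smooth family of diffeomorphisms with $F_\Delta=\mathrm{id}+\varphi_\omega$. By Itô's formula,
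$$X(n\Delta+s)=F_s\big(F_0^{-1}(X_n)+W(n\Delta+s)-W(n\Delta)\big)$$
solves (1) on slot $n$ with
$$\mu=(\partial_sF_s+\mathcal LF_s)\circ F_s^{-1},\qquad \sigma=\nabla F_s\circ F_s^{-1}. \tag{3}$$
If $\gamma$ is the $\mathcal N(0,\Delta I)$ density, the transition density is
$$p_\omega(x,y)=\gamma\big(\Psi_\omega(y)-F_0^{-1}(x)\big)\det\nabla\Psi_\omega(y). \tag{4}$$
On the torus, $\gamma$ is replaced by its periodization.

In this appendix, take $h=1/\lceil H^{1/(d+2)}\rceil$, so that $h^2\asymp\rho$ and $Hh^2\le J$. Choose
$$F_s=\mathrm{id}+\frac s\Delta\,e^{(\Delta-s)\mathcal L}\varphi_\omega.$$
Then $F_0=\mathrm{id}$ and $\partial_sF_s+\mathcal LF_s=\Delta^{-1}e^{(\Delta-s)\mathcal L}\varphi_\omega$. The heat semigroup preserves the bounds (2), so (3) satisfies Assumption 1 for small $\kappa$.

Put $w=1+|y-x|$ in $\mathbb R^d$, and $w=1$ on the torus.

**Lemma 1.** *For large $H$, the following hold for all $x,\omega,\omega'$, with constants independent of small $\kappa$.*

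*(i) $|\log(p_\omega(x,y)/\gamma(y-x))|\le C\delta w$.*

*(ii) The $\chi^2$ divergences of $p_\omega(x,\cdot)$ from $\gamma(\cdot-x)$ and from $p_{\omega'}(x,\cdot)$ are at most $C\delta^2$.*

*(iii) $\int\sqrt{p_\omega p_{\omega'}}\,dy\le1-c\delta^2J^{-1}\#\{j:\omega_j\ne\omega'_j\}$.*

*(iv) $\int w^2p_\omega\,dy\le C$, and the transition density modulo $\mathbb Z^d$ is at least $c$.*

*Proof.* We have $|\Psi_\omega(y)-y|\le C\delta h$ and $\det\nabla\Psi_\omega(y)=1+\delta\omega_{j(y)}\partial_1\psi(\tilde y)$. Thus (4) gives
$$\log\frac{p_\omega(x,y)}{\gamma(y-x)}=\delta\omega_{j(y)}\partial_1\psi(\tilde y)+O(\delta hw).$$
This proves (i). Parts (ii) and (iv) follow, since $w$ has all exponential moments under $\gamma$.

For (iii), take a cell where the signs differ, and a cube representing it within bounded distance of $x$. On that cube, $\gamma\ge c$ and
$$|\sqrt{p_\omega}-\sqrt{p_{\omega'}}|=\sqrt\gamma\,|\delta\,\partial_1\psi(\tilde y)+O(\delta h)|.$$
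The square of this expression has integral at least $c\delta^2h^d$. Sum over such cells. ∎

### A.2 Two information estimates

Let $\theta=(\theta_n)_{n<N}$ be uniform on $\{\pm1\}^{NJ}$, and let $P_\theta$ use $p_{\theta_n}$ in slot $n$. Write $\pi(\theta\mid\mathbf x)$ for the posterior given a list $\mathbf x$ of paths. It is symmetric in the paths and is a product over slots.

For a list of $H+m$ paths and an $m$-subset $S$ of its indices, define
$$R_S(\theta,\mathbf x)=\frac{P_\theta^{\otimes m}(\mathbf x_S)^{1/2}}{\sum_{\theta'}\pi(\theta'\mid\mathbf x_{S^c})\,P_{\theta'}^{\otimes m}(\mathbf x_S)^{1/2}}.$$
For every list,
$$\sum_\theta\pi(\theta\mid\mathbf x_{S^c})R_S(\theta,\mathbf x)=1. \tag{5}$$

**Lemma 2.** *For a sufficiently small fixed $\kappa$, large $H$ and $1\le m\le H$, genuine data satisfy $\mathbb ER_S^{-1}\le e^{-cmN\rho}$. The expectation includes $\theta$.*

*Proof.* Draw $\theta'$ from the posterior given the $H$ paths outside $S$. Let $D$ be the fraction of coordinates in which $\theta$ and $\theta'$ differ. Integrating one slot at a time with Lemma 1(iii),
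$$\mathbb ER_S^{-1}=\mathbb E\Big(\int\sqrt{P_\theta P_{\theta'}}\Big)^m\le\mathbb Ee^{-\lambda D},\qquad\lambda=cmN\delta^2.$$

Consider the reference experiment in which those $H$ paths are Brownian and $\theta'$ is drawn by the same rule. There $\theta'$ is independent of $\theta$, so Hoeffding's inequality bounds the probability of $\{D\le1/4\}$ by $e^{-NJ/8}$. By Lemma 1(ii), the likelihood ratio of the actual experiment to the reference one has second moment at most
$$(1+C\delta^2)^{NH}\le e^{C\kappa^2NJ}.$$
Fix $\kappa$ so that $C\kappa^2\le1/16$ and $\lambda\le NJ/8$. Cauchy–Schwarz gives $\mathbb P(D\le1/4)\le e^{-NJ/32}$. Hence, for large $H$,
$$\mathbb Ee^{-NJD/8}\le2e^{-NJ/32}\le e^{-NJ/64}.$$
Jensen's inequality for the power $8\lambda/(NJ)\le1$ gives $\mathbb Ee^{-\lambda D}\le e^{-\lambda/8}$. ∎

For genuine paths, put $\iota_M=\log\pi(\theta\mid X^1,\dots,X^M)$.

**Lemma 3.** *For $1\le m\le H$, we have $\mathbb E(\iota_{H+m}-\iota_H)\ge cmN\rho$. For every fixed $\theta$ and $M$, we have $\mathrm{Var}_\theta(\iota_M)\le CMN\rho$.*

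*Proof.* Let $S$ consist of the last $m$ indices. By (5), $\pi(\cdot\mid\mathbf x_{S^c})R_S$ is a probability vector. The KL divergence of the full posterior from it is nonnegative, so
$$\mathbb E(\iota_{H+m}-\iota_H)\ge\mathbb E\log R_S\ge-\log\mathbb ER_S^{-1}.$$
Lemma 2 gives the first claim.

For the second, fix all paths but one. As a function of the remaining path, $\iota_M$ is a constant plus $\sum_nf_n(X_n,X_{n+1})$. Here $f_n=\log(p_{\theta_n}/\bar p_n)$, and $\bar p_n$ is the posterior mixture of kernels given the fixed paths. By Lemma 1(i), $|f_n|\le C\delta w$. Also, $f_n$ is invariant under a common integer translation of its arguments.

For $n'>n$, the minorization in Lemma 1(iv) shows that $\mathbb E_\theta[f_{n'}\mid X_{n+1}]$ has oscillation at most $C\delta(1-c)^{n'-n-1}$. Therefore
$$|\mathrm{Cov}_\theta(f_n,f_{n'})|\le C\delta^2(1-c)^{n'-n-1},$$
and the sum has variance at most $CN\delta^2$. The Efron–Stein inequality completes the proof. ∎

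### A.3 The three bounds

**Part (a).** The posterior predictive law minimizes the Bayes KL risk. Its risk is $\mathbb E(\iota_{H+1}-\iota_H)$, which is at least $cN\rho$.

**Part (b).** Let $G(\theta)=\mathbb E_\theta(\iota_{H+m}-\iota_H)$. This is the expected KL divergence of $P_\theta^{\otimes m}$ from a mixture of the laws $P_{\theta'}^{\otimes m}$. Convexity and Lemma 1(ii) give $G(\theta)\le CmN\rho$. With Lemma 3, this shows that for some $G_0=c'mN\rho$, the set $\{G\ge G_0\}$ has prior mass at least $c$.

Let $\mathbf Y$ be the output of an amplifier with input $\mathbf X$. Given $(\mathbf X,\mathbf Y)$, the law of $\theta$ is $\pi(\cdot\mid\mathbf X)$. Consequently,
$$\mathbb E\big[\pi(\theta\mid\mathbf Y)/\pi(\theta\mid\mathbf X)\big]=1,$$
where the numerator is the posterior formula for genuine data, evaluated at $\mathbf Y$. By Markov's inequality, some $\theta$ with $G(\theta)\ge G_0$ satisfies
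$$\mathbb P_\theta\big(\log\pi(\theta\mid\mathbf Y)>\iota_H+G_0/4\big)\le Ce^{-G_0/4}.$$

For this $\theta$, consider the event
$$\{\mathbf y:\log\pi(\theta\mid\mathbf y)>\mathbb E_\theta\iota_H+G_0/2\}.$$
By Chebyshev's inequality and Lemma 3, the output belongs to it with probability at most $Ce^{-G_0/4}+CHN\rho/G_0^2$. A genuine sample belongs to it with probability at least $1-CHN\rho/G_0^2$. Since $e^{-G_0/4}\le C/G_0^2$ and $HN\rho\ge1$, part (b) follows.

**Part (c).** Consider the event that $R_S>H$ for every $m$-subset $S$. By Lemma 2, genuine data violate it with probability at most $H(2H)^me^{-cmN\rho}$. This is at most $1/H$ when $cN\rho\ge3\log(2H)$.

For an amplifier that appends, let $S_*$ index the added paths. Then $\mathbf Y_{S_*^c}$ is a rearrangement of $\mathbf X$, so (5) gives $\mathbb ER_{S_*}(\theta,\mathbf Y)=1$. The output therefore satisfies the event with probability at most $1/H$. The TV error averaged over $\theta$ is at least $1-2/H$.

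### A.4 Passage to the Euclidean model

Delete the perturbations in all cubes outside a large box. The bounds (2) persist, and hence so does Assumption 1. By (4), the Hessian of $\log p(x,\cdot)$ is now bounded by a finite constant times $1+|x|$. Since $\mathbb E|X_n|<\infty$, Assumption 2 of GZZ holds.

For fixed $H$ and $N$, the modified path laws converge in TV to $P_\theta$ as the box grows. This transfers (b) and (c). The Bayes risk in (a) is a difference of conditional entropies of the finite variable $\theta$. These are continuous in TV, so (a) transfers as well. ∎

## Appendix B. Proof of Theorem 2

Constants in this appendix depend only on $B$.

### B.1 Reduction to a bounded generator

Clip $\hat p_n(x,\cdot)$ to $[B^{-1},B]$, obtaining $f$, and put $\tilde p_n=f/\int f\,d\nu$. Then
$$|f-p_n|\le2\sqrt B\,|\sqrt{\hat p_n}-\sqrt{p_n}|,\qquad \Big|\int f\,d\nu-1\Big|\le\|f-p_n\|_{L^2(\nu)}.$$
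Since $B^{-2}\le\tilde p_n\le B^2$, it follows that $\chi^2(p_n\|\tilde p_n)\le C\,\mathrm{KL}(p_n\|\hat p_n)$ at every $x$. By the chain rule, clipping increases the path KL error by at most a constant factor. After enlarging $B$, we may assume that both kernels lie in $[B^{-1},B]$.

Put $e_n(x)=\int(p_n-\hat p_n)^2(x,u)\,\nu(du)$. The chain rule also gives
$$\sum_n\mathbb E_P\,e_n(X_n)\le4B\,\mathrm{KL}(P\|\hat P). \tag{6}$$

Take $r=\lceil2B^{14}\rceil$. We show that one group with $k\ge r$ outputs has KL error at most $(C/k)\,\mathrm{KL}(P\|\hat P)$. The theorem then follows by adding over $m$ independent groups, each with $k\ge H/m$.

### B.2 The law of one step

Condition on the input paths and the algorithm up to time $n$. Write $Y_n=y$ and $V_n=j$. By the Markov property, the $U_l$ are independent, with densities $p_n(y_l,\cdot)$ for $l\ne j$ and $\hat p_n(y_j,\cdot)$ for $l=j$.

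For $u\in E^k$, put $M_{ab}=p_n(y_a,u_b)$ and $\hat M_{ab}=\hat p_n(y_a,u_b)$. Let $\Pi=\bigotimes_lp_n(y_l,\cdot)$ be the correct law of the next states. Given $A$, the density of $(Y_{n+1},V_{n+1})$ at $(u,i)$, relative to $\Pi$ and counting measure, is
$$w(j,A,i)=\frac{\hat M_{ji}\operatorname{per}M_{A\setminus j,\,A\setminus i}}{\operatorname{per}\hat M_{A,A}}\prod_{a\in A}\frac{\hat M_{aa}}{M_{aa}},\qquad i\in A, \tag{7}$$
and is zero for $i\notin A$. Here $\operatorname{per}$ denotes the permanent.

To see this, note that a permutation $\tau$ produces $u$ when $U_b=u_{\tau^{-1}(b)}$. It is then selected with probability $\prod_{a\in A}\hat M_{aa}/\operatorname{per}\hat M_{A,A}$. Multiply by the density of $U$, sum over $\tau$ with $\tau^{-1}(j)=i$, and divide by the density of $\Pi$.

Let $\ell(j,A)=\sum_iw(j,A,i)$. It depends on $u$ only through $u_A$, has mean one under $\Pi$, and lies in $[B^{-4r},B^{4r}]$. By row expansion of the permanent, it equals one when $M=\hat M$. It is also a smooth function of the matrix entries on a compact cube, so
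$$|\ell(j,A)-1|\le C\sum_{a,b\in A}|M_{ab}-\hat M_{ab}|.$$
Each $u_b$ has density at most $B$ under $\Pi$. Hence
$$\mathrm{Var}_\Pi\,\ell(j,A)\le C\sum_{a\in A}e_n(y_a). \tag{8}$$

### B.3 The synthetic label stays hidden

Let $q_n(j)=\mathbb P(V_n=j\mid Y_0,\dots,Y_n)$, and let $K(j,i)$ be the average of $w(j,A,i)$ over $A\ni j$. Given the output history, $Y_{n+1}$ has density
$$Z=\sum_{j,i}q_n(j)K(j,i)\in[B^{-4r},B^{4r}]$$
relative to $\Pi$. Bayes' rule gives $q_{n+1}(i)=Z^{-1}\sum_jq_n(j)K(j,i)$.

**Lemma 4.** *Almost surely, $q_n(j)\le2rB^{8r}/k$ for all $n$ and $j$.*

*Proof.* Replacing one row or one column changes a permanent in (7) by a factor of at most $B^2$. Thus $w(j,A,j)\le B^4w(j,A,i)$ for each $i\in A$. Summing over $i$ and averaging over $A$,
$$K(j,j)\le\frac{B^4}r\sum_iK(j,i). \tag{9}$$

Next take $j'\ne j$, and let $A'$ be the image of $A$ under the transposition of $j$ and $j'$. Compare $w(j,A,j)$ with $w(j',A',j')$.

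- If $j'\in A$, the leading entry changes by at most $B^2$ and the minor by at most $B^4$. The other factors agree.
- If $j'\notin A$, the minors agree. The leading entry, the denominator and the product change by at most $B^2$, $B^4$ and $B^4$, respectively.

The map $A\mapsto A'$ is a bijection between the blocks containing $j$ and those containing $j'$. Hence $K(j,j)\le B^{10}K(j',j')$. Apply (9) at $j'$ and average with weights $q_n(j')$. This gives
$$K(j,j)\le B^{14}Z/r\le Z/2.$$
For $i\ne j$, the block contains $i$ with probability at most $r/k$, so $K(j,i)\le B^{4r}r/k$. Therefore
$$q_{n+1}(i)\le\tfrac12q_n(i)+B^{8r}r/k.$$
Since $q_0=1/k$, induction proves the lemma. ∎

### B.4 Summing the errors

Given the output history, draw $j\sim q_n$ and then a uniform block $A\ni j$. By Lemma 4, each label belongs to $A$ with probability at most $\beta=C/k$. Also $Z=\mathbb E_{j,A}\,\ell(j,A)$.

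Terms with disjoint blocks are independent under $\Pi$, and an independent copy of $A$ meets any given block with probability at most $r\beta$. Bound each remaining covariance by the average of the two variances. With (8), this gives
$$\mathrm{Var}_\Pi Z\le r\beta\,\mathbb E_{j,A}\mathrm{Var}_\Pi\,\ell(j,A)\le\frac C{k^2}\sum_{l=1}^ke_n(Y_n^l).$$

For $n\ge1$, the density of $Y_n^l$ is at most $B^{4r+1}$, while that of $X_n$ is at least $B^{-1}$. Thus $\mathbb Ee_n(Y_n^l)\le C\,\mathbb E_Pe_n(X_n)$. This also holds for $n=0$, because the initial states agree.

The conditional KL error of step $n$ is at most $\mathrm{Var}_\Pi Z$. The chain rule and (6) now bound the error of the group by $(C/k)\,\mathrm{KL}(P\|\hat P)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Entropy of the transition densities

Let $\mathcal K$ be the class of one-slot transition densities in the torus model. For the first slot, let $\mathcal K_0$ consist of the functions $(x,y)\mapsto p(0,y)$ with $p\in\mathcal K$.

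**Lemma 5.** *Both classes take values in $[B^{-1},B]$ for some $B=B(d,L,\Delta)$. For $0<\varepsilon\le1$, each has an $\varepsilon$-net in $L^2(\mathbb T^{2d})$ whose cardinality has logarithm at most $C\varepsilon^{-d}$.*

*Proof.* Put $a=\sigma\sigma^\top$ and $b=\mu-\frac12\operatorname{div}a$. The generator is $\frac12\nabla\cdot(a\nabla)+b\cdot\nabla$, with $b$ bounded.

For such uniformly elliptic operators, Aronson (1968) bounds the fundamental solution above and below by multiples of Gaussian kernels. The constants depend only on the dimension, the coefficient bounds and the time horizon. After periodization, the transition densities over any duration in $[\Delta/3,\Delta]$ lie in $[B^{-1},B]$.

We may assume that $a$ and $\mu$ are smooth. Indeed, mollification preserves their bounds, and the transition laws converge weakly (Stroock and Varadhan, 1979, Theorem 11.1.4). The density bounds and the finite-dimensional estimates (12) below pass to the limit. We write $\|\cdot\|$ for the $L^2$ norm and $Q_R$ for the Fourier projection onto frequencies $|\xi|>R$, where $R\ge1$.

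*Step 1: a high-frequency estimate.* Suppose that
$$\partial_tv=\tfrac12\nabla\cdot(a\nabla v)+\nabla\cdot F,\qquad\|v(t)\|+\|F(t)\|\le M, \tag{10}$$
on an interval of length at least $\Delta/6$. We claim that $\|Q_Rv\|\le CM/R$ at its end.

Choose a real Schwartz function $\chi$ whose Fourier transform is one on $\{|\xi|\le1/2\}$ and zero on $\{|\xi|\ge1\}$. Put $\chi_R=R^d\chi(R\,\cdot)$ and $z=v-\chi_R*v$. Then $z$ solves the equation in (10) with $F$ replaced by
$$F'=F-\chi_R*F+\tfrac12\big[a\nabla(\chi_R*v)-\chi_R*(a\nabla v)\big].$$
Integration by parts writes the bracket as
$$\int\big[(a(x)-a(y))\nabla\chi_R(x-y)+\chi_R(x-y)\operatorname{div}a(y)\big]v(y)\,dy.$$
Since $a$ is Lipschitz, Young's inequality gives $\|F'\|\le CM$. This is Friedrichs' commutator estimate. All frequencies of $z$ are at least $R/2$, so
$$\tfrac d{dt}\|z\|^2\le-c\|\nabla z\|^2+CM^2\le-cR^2\|z\|^2+CM^2.$$
Grönwall's inequality and $Q_Rv=Q_Rz$ prove the claim.

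*Step 2: smoothing at the two endpoints.* Let $S$ be a transition operator over a duration $\Delta/3$. We show that $S$ is bounded on $L^2$ and that
$$\|Q_RS^*f\|\le CR^{-1}\|f\|,\qquad\|Q_RSf\|\le CR^{-2}\|f\|. \tag{11}$$
The forward equation has the form (10) with $F=-bv$. Its energy inequality gives $\|v(t)\|\le C\|f\|$. Step 1 then gives the first bound.

After time reversal, the backward equation is $\partial_tu=\frac12\nabla\cdot(a\nabla u)+b\cdot\nabla u$, with $u(0)=f$. Its energy inequality gives $\int_0^{\Delta/3}\|\nabla u\|^2dt\le C\|f\|^2$. Each $\partial_iu$ solves the equation in (10) with
$$F=\tfrac12(\partial_ia)\nabla u+(b\cdot\nabla u)e_i.$$
Hence $\frac d{dt}\|\nabla u\|^2\le C\|\nabla u\|^2$. These two facts give $\|\nabla u(t)\|\le C\|f\|$ on $[\Delta/6,\Delta/3]$. Step 1 yields $\|Q_R\nabla Sf\|\le C\|f\|/R$, which implies the second bound.

*Step 3: covering.* Let $D_0$ project onto $|\xi|\le1$, and let $D_j$ project onto $2^{j-1}<|\xi|\le2^j$ for $j\ge1$. Factor a one-slot operator as $S_1S_2S_3$ over the three thirds of the slot. The Hilbert–Schmidt norm of $S_2$ is at most $B$. By (11), the kernel $p_{jk}$ of $D_jS_1S_2S_3D_k$ satisfies
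$$\|p_{jk}\|\le C2^{-2j-k}. \tag{12}$$
The same holds in $\mathcal K_0$. There only $j=0$ occurs, and $p(0,\cdot)$ is $S_3^*$ applied to a bounded density.

Fix an integer $q\ge0$. The blocks with $3j/2+k>q$ have total squared norm at most
$$C\sum_j2^{-4j}2^{-2q+3j}\le C4^{-q}.$$
For each remaining block, put $l=q-j-k\ge j/2$. There are at most $2l+1$ blocks with a given $l$. Each has dimension at most $C2^{d(q-l)}$ and norm at most $C2^{l-q}$. Cover it to accuracy $2^{-q-l}$. The total squared error is at most $C4^{-q}$, and the logarithm of the number of choices is at most
$$C\sum_{l\ge0}(2l+1)(l+1)2^{d(q-l)}\le C2^{dq}.$$
Moving the centers into the class at most doubles the radius. ∎

### C.2 The three bounds

**Part (a).** In slot $n$, put the uniform prior on the net from Lemma 5, using $\mathcal K_0$ when $n=0$. Let $\bar p_i$ be the posterior mean kernel after seeing the pairs $(X_n,X_{n+1})$ of the first $i$ paths. Set $\hat p_n=H^{-1}\sum_{i<H}\bar p_i$, which lies in $[B^{-1},B]$.

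The product of the $H$ successive predictive densities is the average likelihood over the net. It is therefore at least $e^{-C\varepsilon^{-d}}$ times the likelihood of the net point nearest to $p_n$. That point has conditional KL error at most $B^2\varepsilon^2$, averaged over $X_n$. Taking logarithms and expectations, and then using convexity,
$$\mathbb E\,\mathrm{KL}\big(p_n(X_n,\cdot)\,\|\,\hat p_n(X_n,\cdot)\big)\le B^2\varepsilon^2+C\varepsilon^{-d}/H,$$
where $X_n$ comes from a fresh path. Take $\varepsilon=H^{-1/(d+2)}$ and sum over $n$.

**Part (b).** Compute $\hat P$ from half of the data, and return that half unchanged. Apply Theorem 2 to the other half. Conditioning on the first half and using part (a), the KL error of the full output is at most $Cm^2N\rho/H$. Pinsker's inequality proves (b) for $m\le cH$. For larger $m$, the claimed bound exceeds one after enlarging $C$.

**Part (c).** Compute $\hat P$ from the first half as before. Insert one path drawn from $\hat P$ at a uniform position in the second half. Given the first half, the likelihood ratio of the resulting $k\ge H/2$ paths is the average of their $k$ individual ratios. Their $\chi^2$ error is therefore $\chi^2(\hat P\|P)/k$.

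Let $f_n$ be the density obtained by propagating the initial point through the first $n$ kernels $\hat p_j^2/p_j$, and let $z_n$ be its mass, with $z_0=1$. These kernels are at most $B^3$. The mass of the $j$th kernel at $x$ lies between $1$ and $1+Be_j(x)$. Thus $f_n\le B^3z_{n-1}\le B^3z_n$ for $n\ge1$, and for all $n\ge0$,
$$z_{n+1}\le z_n\big(1+C\,\mathbb E_Pe_n(X_n)\big).$$
By (6),
$$1+\chi^2(\hat P\|P)=z_N\le\exp\big(C\,\mathrm{KL}(P\|\hat P)\big).$$
If $N\rho\le c\log H$ with $c$ small, part (a) and Markov's inequality bound this by $\sqrt H$ with probability at least $0.95$. The TV error is then at most $0.05+CH^{-1/4}$. ∎

## Appendix D. Proof of Theorem 4

Constants here may depend on $d,L,T,\eta$, but not on $\Delta$.

It suffices to prove the result for the periodic equations below, observed in $\mathbb R^d$. The truncation in Section A.4 then gives the Euclidean case. For the torus, the probability that any coordinate of any increment of $H+1$ genuine paths reaches $1/2$ is at most $C_kHN\Delta^{k/2}$. This tends to zero for large $k$. The paths can therefore be recovered from their reductions modulo $\mathbb Z^d$, and a torus amplifier yields one in $\mathbb R^d$ with additional error $o(1)$.

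### D.1 The equations

Put
$$\alpha=\eta/10,\qquad h=1/\lceil H^{1/d+\alpha}\rceil,\qquad K=\lfloor h^2H^{-\alpha}/\Delta\rfloor.$$
For large $H$, we have $\Delta\le h^4$ and $Kh^2\ge cH^{5\alpha}$. The *window* consists of the $K$ slots starting at $n_0=\lceil N/2\rceil$. Outside it, the equation is Brownian motion.

In each window slot, draw fresh uniform signs $\theta_n$, and shift the grid of cubes by an independent uniform vector in $[0,1)^d$. Use the construction of Section A.1 with
$$F_s=\mathrm{id}+\varphi_{\theta_n}+(\Delta-s)\mathcal L\varphi_{\theta_n}.$$
Now $\partial_sF_s+\mathcal LF_s=(\Delta-s)\mathcal L^2\varphi_{\theta_n}$. By (2), (3) and $\Delta\le h^4$, Assumption 1 holds for a small fixed $\kappa$. The maps $F_0$ and $\Psi_{\theta_n}$ act on each cube separately. Hence the density (4) depends only on the signs of the cells containing $x$ and $y$.

Put $z=(y-x)/\sqrt\Delta$. Since $F_0^{-1}=\Psi_{\theta_n}+O(\kappa\Delta)$, Taylor's formula gives
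$$\frac{\Psi_{\theta_n}(y)-F_0^{-1}(x)}{\sqrt\Delta}-z=\delta\theta_{n,j(x)}(\nabla\psi(\tilde x)\cdot z)e_1+O\big(\delta h(1+|z|^2)\big).$$
The left side is also $O(\delta(1+|z|))$. Consequently, $\lambda_n^\theta(x,y)=\log\big(p_{\theta_n}(x,y)/\gamma(y-x)\big)$ satisfies
$$|\lambda_n^\theta|\le C\delta(1+|z|^2),\qquad \lambda_n^\theta=\delta\theta_{n,j(x)}\,g(\tilde x,z)+O\big(\delta h(1+|z|^3)\big), \tag{13}$$
where $g(\tilde x,z)=\partial_1\psi(\tilde x)-z_1\nabla\psi(\tilde x)\cdot z$.

Let $I$ be the KL divergence of $p_{\theta_n}(x,\cdot)$ from $\gamma(\cdot-x)$, averaged over the signs and the shift. The random shift makes $I$ independent of $x$. Bounding KL below by the squared Hellinger distance and using (13), we get $I\ge c\delta^2$. In particular, $KI\to\infty$.

### D.2 Genuine data are regular

For a set $\mathcal C$ of paths, define
$$\iota(\mathcal C)=\sum_{n\in\text{window}}\Big[\sum_{x\in\mathcal C}\lambda_n^\theta(x_n,x_{n+1})-\log\mathbb E_{\theta'}\exp\sum_{x\in\mathcal C}\lambda_n^{\theta'}(x_n,x_{n+1})\Big].$$
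Here $\theta'$ has uniform signs and uses the same shifts. Fix an integer $k_0>1/(\alpha d)$. Call a dataset *regular* if:

1. during the window, every path stays within distance $h$ of its position at time $n_0$;
2. no $k_0+1$ paths are within mutual distance $h\log H$ on $\mathbb T^d$ at time $n_0$;
3. every set $\mathcal C$ of at most $k_0$ paths satisfies $\big|\iota(\mathcal C)-|\mathcal C|KI\big|\le KI/4$.

**Lemma 6.** *A genuine dataset of size $H$ or $H+1$ is regular with probability $1-o(1)$, averaged over the signs and shifts.*

*Proof.* The window lasts at most $h^2H^{-\alpha}$ and the coefficients are bounded. Condition 1 therefore fails with probability at most $C_kH^{1-\alpha k/2}$ for every $k\ge2$.

The positions at time $n_0$ are independent with bounded density on the torus. Condition 2 fails with probability at most
$$CH^{k_0+1}(h\log H)^{dk_0}=o(1).$$

For condition 3, fix a set of $q\le k_0$ paths. Given the past paths, signs and shifts, the $n$th summand of $\iota(\mathcal C)$ has mean $qI$ minus an averaged KL divergence. That divergence compares the mixture over signs of the $q$ transitions with the product of $q$ Gaussian transitions.

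The leading term in (13) vanishes on averaging the signs. The likelihood ratio of this mixture is therefore $1+O(\delta h)$ in $L^2$, and the divergence is $O(\delta^2h^2)=o(I)$.

By (13), every summand has $L^k$ norm at most $C_k\delta$. Burkholder's inequality now bounds the probability that this set violates condition 3 by
$$C_k(K\delta^2)^{-k/2}\le C_kH^{-5\alpha k/2}.$$
Choose $k$ large and take a union bound over the $O(H^{k_0})$ sets. ∎

### D.3 The output is not regular

Consider any amplifier from $H$ paths to $H+1$. Form a graph on its $2H+1$ input and output paths. Join two paths if, in some window slot, an endpoint of one transition lies in the same cell as an endpoint of the other.

Some component has more output paths than input paths. Choose the first such component, and call its two parts $\mathcal C_{\rm out}$ and $\mathcal C_{\rm in}$. This choice uses only the shifts, the input and the output.

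Condition on these three objects, and let $\theta_D$ be the signs of the slot–cell pairs touched by the component. The likelihoods of its paths depend only on $\theta_D$, and those of the other input paths do not involve $\theta_D$. Given the input and shifts, the output is independent of the signs. The conditional density of $\theta_D$ relative to the uniform law is therefore $e^{\iota(\mathcal C_{\rm in})}$. By its definition, $e^{\iota(\mathcal C_{\rm out})}$ is also a probability density in $\theta_D$. Hence
$$\mathbb E\exp\big(\iota(\mathcal C_{\rm out})-\iota(\mathcal C_{\rm in})\big)=1. \tag{14}$$

Suppose both datasets are regular. By condition 1, adjacent paths are within $(2+\sqrt d)h$ on the torus at time $n_0$. For large $H$, a connected set of at most $2k_0+1$ paths then has diameter below $h\log H$ at that time. By condition 2, it contains at most $k_0$ paths from each dataset.

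There is thus no connected set of size $2k_0+1$, and both $\mathcal C_{\rm in}$ and $\mathcal C_{\rm out}$ have at most $k_0$ members. Condition 3 gives
$$\iota(\mathcal C_{\rm out})-\iota(\mathcal C_{\rm in})\ge KI/2.$$

By (14), both datasets are regular with probability at most $e^{-KI/2}=o(1)$. Lemma 6 then shows that the output is regular with probability $o(1)$, whereas a genuine dataset of the same size is regular with probability $1-o(1)$. For some choice of signs and shifts, the TV error is $1-o(1)$, and this bound is uniform over amplifiers. ∎
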